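# A SHORT PROOF OF THE HE–POLAK THEOREM ON OPTIMAL DIAGONALIZATION STRATEGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diagonalization method applies a linearly convergent algorithm, in stages, to increasingly fine discretizations of an optimization problem. He and Polak found the least-work strategy for their error model under three conditions: every stage reduces the error bound by the same factor, the work per iteration is a monomial in the discretization parameter, and iteration counts may be real numbers. We give a short, self-contained proof of their theorem, for every positive exponent of the monomial. In suitable variables, the total work is governed by one strictly convex function on the plane. This observation replaces the eight technical lemmas of the original proof.

## KEY WORDS

diagonalization, discretization strategies, unimodality, log-log convexity.

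## 1. INTRODUCTION

Design specifications imposed over intervals of time or frequency must be discretized before an optimization algorithm can treat them. Coarse grids are cheap and fine grids are accurate, so it is natural to refine the grid in stages. One must then choose the number of stages, and a grid and an iteration count for each stage.

He and Polak [He.1] posed this choice as an optimization problem. Their main theorem, [He.1, Theorem 4.2], solves it explicitly in the case of equal reduction ratios, monomial work and real iteration counts. The difficult step is to show that the least work attainable with $s$ stages is unimodal in $s$, and to locate its minimum. To do so, they eliminate the iteration count through an implicitly defined function. They determine the range of that function, treating exponents $\beta\le1$ and $\beta>1$ separately. They then change variables again and find the sign of a derivative whose long computation is omitted. The supporting results are Lemmas A.1–A.8 of [He.1]. We know of no other proof. (Our numbering and comparisons refer to the memorandum [He.1]; we have not consulted the journal version [He.2].)

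We keep the iteration count as a free variable. The work then turns out to be jointly convex in suitable logarithmic coordinates, and unimodality follows because partial minimization preserves convexity.

The tools are standard, and we prove the facts about them that we use. Logarithmic coordinates come from geometric programming [Duf.1]. The rules for sums and partial minimization in these coordinates can be found in [Agr.1]. The log-log concavity of distribution functions, of which we need only the case $1-e^{-x}$, is the subject of [Bar.1]. The closest use of these ideas known to us is [Ard.1, Theorem 10], where a logarithmic substitution makes an iteration allocation problem convex. There the levels are given in advance and the convergence bounds are polynomial. For linear convergence, [Wei.1] gives level schedules whose cost is optimal up to a constant factor. Our contribution is the choice of variables that reveals convexity in the problem of He and Polak.

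Section 2 states the problem and introduces these variables. Section 3 contains the convexity lemma, and Section 4 deduces the theorem.

## 2. THE DIAGONALIZATION PROBLEM

Throughout, $K>0$, $r_0>0$, $c>0$, $\beta>0$ and $\theta,\varepsilon\in(0,1)$ are real numbers, and $\mathbb N_+$ is the set of positive integers.

In the model of [He.1], a stage of $n$ iterations with discretization parameter $q$ costs $ncq^\beta$. It turns an error bound $r$ into the bound $4K/q+\theta^n r$. Each stage must multiply the bound by the same factor $\alpha$, and the bound must fall from $r_0$ to at most $\varepsilon r_0$. This gives the following problem, which is [He.1, (4.1)].

**Problem 2.1.** Find a strategy $S=(s,\alpha,\{n_i\}_{i=1}^s,\{q_i\}_{i=1}^s)$ that solves

$$\mathrm{SDM}'(r_0,\varepsilon):\ \min\Big\{\sum_{i=1}^s n_i\,c\,q_i^\beta\ \Big|\ \frac{4K}{q_i}+\theta^{n_i}r_0\alpha^{i-1}=r_0\alpha^i,\ \ n_i>0,\ \ q_i>0,\ \ \alpha^s\le\varepsilon,\ \ s\in\mathbb N_+\Big\}. \tag{2.1}$$

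For a feasible strategy, the constraint with $i=1$ gives $\alpha>0$. The constraints then give $\theta^{n_i}<\alpha<1$ for all $i$. Let $L\triangleq\ln(1/\varepsilon)$. We may therefore write

$$\alpha=e^{-a},\qquad \theta^{n_i}=e^{-a-b_i},\qquad q_i=\frac{4K\,e^{ia}}{r_0(1-e^{-b_i})},\qquad\text{with } a\ge L/s,\ \ b_i>0. \tag{2.2}$$

Conversely, any $s\in\mathbb N_+$, $a\ge L/s$ and $b_1,\dots,b_s>0$ define a feasible strategy through (2.2). With $C\triangleq c(4K/r_0)^\beta/\ln(1/\theta)$, its cost is

$$C\sum_{i=1}^s e^{i\beta a}\,\frac{a+b_i}{(1-e^{-b_i})^\beta}\;=\;C\sum_{i=1}^s\big(e^{i\beta a}-e^{(i-1)\beta a}\big)\,H(a,b_i), \tag{2.3}$$

where

$$H(a,b)\triangleq\frac{a+b}{(1-e^{-\beta a})(1-e^{-b})^\beta},\qquad a,b>0. \tag{2.4}$$

## 3. A CONVEXITY LEMMA

**Lemma 3.1.** Let $\beta>0$.

(i) The function $f(u,v)\triangleq\ln H(e^u,e^v)$ is strictly convex on $\mathbb R^2$.

(ii) For each $a>0$, the equation

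$$e^b-1=\beta(a+b) \tag{3.1a}$$

has exactly one positive root $b(a)$, and this root is the unique minimizer of $H(a,\cdot)$.

(iii) The equation

$$e^b-1=(\beta+1)\,b \tag{3.1b}$$

has exactly one positive root $\hat b$, and the point $(\hat b/\beta,\hat b)$ minimizes $H$.

**Proof:** The function

$$\varphi(x)\triangleq\frac{x}{e^x-1}=\Big(1+\frac{x}{2!}+\frac{x^2}{3!}+\cdots\Big)^{-1}$$

is continuous on $(0,\infty)$ and decreases strictly from $1$ to $0$.

(i) Let $g(t)\triangleq-\ln(1-\exp(-e^t))$. Its derivative $g'(t)=-\varphi(e^t)$ is strictly increasing, so $g$ is strictly convex. By (2.4),

$$f(u,v)=\ln(e^u+e^v)+g(u+\ln\beta)+\beta g(v). \tag{3.2}$$

The first term equals $v+\ln(1+e^{u-v})$. It is convex because $t\mapsto\ln(1+e^t)$ has an increasing derivative. The sum of the other two terms is strictly convex on $\mathbb R^2$. This proves (i).

(ii) With $a=e^u$ and $b=e^v$, differentiation of (3.2) gives

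$$f_u=\frac{a}{a+b}-\varphi(\beta a),\qquad f_v=\frac{b}{a+b}-\beta\varphi(b). \tag{3.3}$$

For fixed $a$, as $b$ runs through $(0,\infty)$, the derivative $f_v$ increases strictly from $-\beta$ to $1$. Hence it vanishes at exactly one $b$, the unique minimizer of $H(a,\cdot)$. The equation $f_v=0$ is equivalent to (3.1a).

(iii) Equation (3.1b) says that $\varphi(b)=1/(\beta+1)$, so it has exactly one positive root $\hat b$. At $(a,b)=(\hat b/\beta,\hat b)$ we have $a/(a+b)=1/(\beta+1)$ and $b/(a+b)=\beta/(\beta+1)$. Thus both derivatives in (3.3) vanish there, and by (i) this point is a global minimizer. ∎

## 4. THE OPTIMAL STRATEGY

He and Polak state their result in terms of the equations

$$\alpha-z+\beta z\ln z=0,\qquad z\in(0,\alpha), \tag{4.1a}$$

$$1+y=\exp\big(y/(\beta+1)\big),\qquad y>0, \tag{4.1b}$$

where $\alpha\in(0,1)$. The substitutions $\alpha=e^{-a}$, $z=e^{-a-b}$ turn (4.1a) into (3.1a), and $y=(\beta+1)b$ turns (4.1b) into (3.1b). Hence these equations have the unique solutions

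$$z_\beta(\alpha)=e^{-a-b(a)},\qquad \hat y_\beta=(\beta+1)\hat b. \tag{4.2}$$

For $s\in\mathbb N_+$, let $S(s)$ be the $s$-stage strategy given by

$$\alpha=\varepsilon^{1/s},\qquad n_i=\frac{\ln z}{\ln\theta},\qquad q_i=\frac{-4K}{\beta r_0\,z\ln z}\,\alpha^{-(i-1)},\qquad\text{where } z=z_\beta(\alpha). \tag{4.3}$$

Since $-\beta z\ln z=\alpha-z$, this is the strategy (2.2) with $a=L/s$ and every $b_i=b(L/s)$. The right side of (2.3) then telescopes, so the cost of $S(s)$ is

$$F(s)\triangleq C\,(\varepsilon^{-\beta}-1)\,\min_{b>0}H(L/s,\,b). \tag{4.4}$$

We use (4.4) to define $F(s)$ for all real $s>0$. In terms of $\alpha$ and $z$ from (4.3), it reads

$$F(s)=\frac{c\ln z}{\ln\theta}\Big(\frac{-4K}{\beta r_0\,z\ln z}\Big)^{\beta}\,\frac{\alpha^\beta(1-\varepsilon^\beta)}{\varepsilon^\beta(1-\alpha^\beta)},$$

which is the function $F$ of [He.1, (4.4)].

**Theorem 4.1 (He and Polak).** Let $K,r_0,c,\beta>0$ and $\theta,\varepsilon\in(0,1)$, and set

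$$\hat s^*\triangleq\frac{\ln\varepsilon}{\ln\big[(\hat y_\beta+1)\exp(-\hat y_\beta/\beta)\big]}. \tag{4.5}$$

(i) For each $s\in\mathbb N_+$, the strategy $S(s)$ is the unique cheapest feasible strategy for (2.1) with $s$ stages.

(ii) We have $\hat s^*>0$. The function $F$ is continuous, strictly decreasing on $(0,\hat s^*]$ and strictly increasing on $[\hat s^*,\infty)$.

(iii) The optimal strategies for $\mathrm{SDM}'(r_0,\varepsilon)$ are exactly the strategies $S(\hat s)$ for which $\hat s$ minimizes $F$ over $\{\lfloor\hat s^*\rfloor,\lceil\hat s^*\rceil\}\cap\mathbb N_+$.

**Proof:** (i) As in [He.1], we first make the accuracy constraint active and then optimize each stage. Take any feasible $s$-stage strategy, written in the form (2.2). Replace $a$ by $L/s$, and then replace each $b_i$ by $b(L/s)$. The result is $S(s)$. The first replacement, if it changes $a$, strictly lowers the cost, because the left side of (2.3) is strictly increasing in $a$. The second, if it changes any $b_i$, strictly lowers the cost by Lemma 3.1(ii).

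(ii) Let $m(u)\triangleq\min_v f(u,v)$; the minimum is attained by Lemma 3.1(ii). Given $u_0\ne u_1$, choose $v_0,v_1$ with $f(u_j,v_j)=m(u_j)$. For $\lambda\in(0,1)$, let $(u_\lambda,v_\lambda)=(1-\lambda)(u_0,v_0)+\lambda(u_1,v_1)$. By Lemma 3.1(i),

$$m(u_\lambda)\le f(u_\lambda,v_\lambda)<(1-\lambda)\,m(u_0)+\lambda\,m(u_1).$$

Thus $m$ is strictly convex on $\mathbb R$. By Lemma 3.1(iii), it is minimized at $u=\ln(\hat b/\beta)$. Now (4.4) gives

$$\ln F(s)=\ln\big[C(\varepsilon^{-\beta}-1)\big]+m(\ln L-\ln s).$$

So $\ln F$ is a strictly convex, and hence continuous, function of $\ln s$, with its minimum at $s=\beta L/\hat b>0$. This point is $\hat s^*$, because (4.1b) and (4.2) give

$$(\hat y_\beta+1)\exp(-\hat y_\beta/\beta)=e^{\hat b}\,e^{-(\beta+1)\hat b/\beta}=e^{-\hat b/\beta}.$$

(iii) By (i), the optimal strategies are the $S(s)$ for which $s$ minimizes $F$ over $\mathbb N_+$. By (ii), such an $s$ exists and must equal $\lfloor\hat s^*\rfloor$ or $\lceil\hat s^*\rceil$. ∎

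**Remark 4.1.** Part (iii) contains [He.1, Theorem 4.2] and the formulas of [He.1, Theorem 4.1], while part (ii) is [He.1, Lemma 4.2]. The intersection with $\mathbb N_+$ only removes the candidate $0$, which arises when $\hat s^*<1$ and at which $F$ is undefined.

The proof of the main theorem is now complete. Lemma 3.1 also yields [He.1, Theorem 3.2], the other theorem of that paper whose proof uses its appendix. That theorem assumes integer exponents, a restriction we do not need.

**Corollary 4.1.** Let $K,r>0$ and $\theta,\alpha\in(0,1)$, and let $w(q)=\sum_{j=1}^p c_jq^{\beta_j}$ with real $c_j,\beta_j>0$. For real $n>\ln\alpha/\ln\theta$, put

$$q(n)\triangleq\frac{4K}{r(\alpha-\theta^n)},\qquad J(n)\triangleq n\,w(q(n)).$$

(i) The solutions of $\min\{\,n\,w(q)\mid 4K/q+\theta^nr\le\alpha r,\ n\in\mathbb N_+,\ q>0\,\}$ are the pairs $(n,q(n))$ for which $n$ minimizes $J$ over the integers exceeding $\ln\alpha/\ln\theta$.

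(ii) The function $J$ first decreases strictly and then increases strictly.

**Proof:** (i) For $q>0$, the inequality constraint says that $n>\ln\alpha/\ln\theta$ and $q\ge q(n)$. The claim follows because $w$ is strictly increasing.

(ii) Write $\alpha=e^{-a}$ and $\theta^n=e^{-a-b}$. Then $v=\ln b$ increases with $n$ and runs through $\mathbb R$. The $j$-th term of $J$ is a positive constant times $H(a,b)=\exp f(\ln a,v)$, with $\beta=\beta_j$. By Lemma 3.1(i), each term, and hence $J$, is strictly convex in $v$. By (2.4), $J\to\infty$ as $v\to\pm\infty$. ∎

## 5. CONCLUSION

The He–Polak theorem follows from the decomposition (3.2) and the monotonicity of $x/(e^x-1)$. The proof needs no case distinction on $\beta$ and no analysis of how the optimal iteration count varies with the reduction ratio. It also sharpens the unimodality of $F$ to strict convexity of $\ln F$ in $\ln s$. Like the original, Theorem 4.1 concerns equal reduction ratios, monomial work and real iteration counts. We have not addressed the unimodality in $s$ that [He.1] observes experimentally for its more general problems.
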